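# Sharp bounds on the penalty vector of a penalty barrier method for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand's penalty barrier method keeps one penalty parameter per constraint, and these parameters are known to settle on strictly feasible convex problems. We determine how large they can become, when the inner tolerances are at most half the barrier parameter and the initial penalty is at least ten times the update threshold. For a strongly convex objective in $n$ variables and an optimal multiplier of norm at most $L$, the final penalty is $O(L^{n+1})$, against $O(L)$ with a single parameter. The exponent $n+1$ is attained on nondegenerate problems, for every prescribed barrier sequence with successive ratios at most $0.8$. We also prove that, for an initial penalty proportional to the number of constraints, predicting the limit multiplier is PSPACE-hard on convex problems with quadratic data.

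**Key words.** Convex programming, exact penalty, interior point method, penalty parameter update, worst-case analysis.

**AMS subject classification.** 90C25, 90C51, 90C60, 65K05.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and the components of $c:\mathbb R^n\to\mathbb R^m$ be smooth and convex. To solve

$$\min f(x)\quad\text{subject to}\quad c(x)\le 0, \tag{1.1}$$

Armand [1] applies a quasi-Newton barrier method to

$$\min f(x)+\sigma^\top s\quad\text{subject to}\quad c(x)\le s,\ \ s\ge0. \tag{1.2}$$

After each outer iteration, every component $\sigma_i$ that is too close to its multiplier estimate is multiplied by $1.1$. The main theorem of [1] states that, under the Slater condition, $\sigma$ changes only finitely often. With strict complementarity and accurate inner solves, the multipliers then converge to a dual solution determined by the final $\sigma$, called the $\sigma$-center.

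Neither result says what the final $\sigma$ is. The penalization is exact as soon as $\sigma$ exceeds an optimal multiplier $\bar\lambda$, so one might expect a bound of order $\|\bar\lambda\|$. We show that the worst case is governed by the *product* of the components of $\bar\lambda$. With the parameter choices of Section 2, our results are the following.

- If $f$ is strongly convex with modulus one and $\|\bar\lambda\|_1\le L$, the penalties are $O(L^{n+1})$ in fixed dimensions. The Slater condition is not needed.
- This order is attained for every prescribed barrier sequence with successive ratios at most $0.8$. The examples are strictly feasible and nondegenerate, and the parameter that grows belongs to a constraint that is inactive at the solution. For an arbitrary barrier sequence, quadratic data already give order $L^n$.
- With initial penalty $10^5m$, it is PSPACE-hard to decide whether a component of the limit multiplier is small or large, even for quadratic data.

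Let us situate these results. For a *scalar* penalty parameter on convex problems, eventual constancy has since been proved in other interior point frameworks by Laiu and Tits [7] and by De Marchi and Themelis [4]. Dolgopolik [5] studies exactness and convergence with vector parameters, one motivation being better conditioned subproblems. We know of no earlier worst-case estimate, in terms of the multipliers, for the componentwise rule of [1]. Our examples show that it can produce penalties exponentially larger in $n$ than the scalar rule.

Several tools are borrowed. Lemma 2.3 is a form of the monotonicity argument of McLinden [8], also used in [1]. The counting in Theorem 3.2 adapts Clarkson's analysis of constraint reweighting [3]. The hardness proof uses counter machines [9] and the repeated squaring usually attributed to Khachiyan. It is in the spirit of known results on the simplex method [6] and online gradient descent [2].

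Section 2 recalls the algorithm. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats the limit multiplier, with the underlying construction deferred to an appendix.

## 2 Notation and assumptions

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, $a^+=\max(a,0)$, $\ell(x,\lambda)=f(x)+\lambda^\top c(x)$ and $\gamma=1.1$. A superscript $j$ on $x,s,\lambda,\sigma,\mu$ is an iteration index, often omitted.

**Assumption 2.1** The functions $f$ and $c_i$ are convex with Lipschitz gradients, and $\ell(\cdot,e)$ is strongly convex.

**Assumption 2.2** The barrier parameters $\mu^j\in(0,1]$ tend to zero, and $\sigma^1=\rho e$ with $\rho\ge10$.

Both assumptions are in force throughout.

> ALGORITHM A (outer iteration $j$).
>
> 1. Find $(x,s,\lambda)$ such that $s$, $\lambda$, $w:=s-c(x)$ and $\nu:=\sigma-\lambda$ are positive and, for all $i$,
> $$\|\nabla_x\ell(x,\lambda)\|\le\tfrac\mu2,\qquad \tfrac\mu2\le\lambda_iw_i\le\tfrac{3\mu}2,\qquad \tfrac\mu2\le\nu_is_i\le\tfrac{3\mu}2. \tag{2.1}$$
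> 2. Say that index $i$ *fails* if $\nu_i<1$. Multiply $\sigma_i$ by $\gamma$ for every failing index.

This covers Algorithm A of [1] with inner tolerances at most $\mu/2$ and threshold $\underline\sigma=e$. The threshold can always be normalized by rescaling the constraints. The update in [1] is $\max(1.1\sigma_i,\lambda_i+1)$, which equals $\gamma\sigma_i$ because $\lambda_i<\sigma_i$ and $\sigma_i\ge10$.

A *run* is any sequence obeying these two steps. Our results hold for all runs, so they do not depend on the inner solver. By [1, Theorem 4.5], $\{x^j\}$ is bounded if (1.1) is feasible, and $\{\sigma^j\}$ is eventually constant if (1.1) is strictly feasible.

**Lemma 2.3** *Let $(x,s,\lambda)$ be as in Step 1. Given $(\hat x,\hat s,\hat\lambda)$, put $\hat w=\hat s-c(\hat x)$ and $\hat\nu=\sigma-\hat\lambda$. Suppose that*
$$\nabla_x\ell(\hat x,\hat\lambda)=0,\qquad(\hat s,\hat w,\hat\lambda)\ge0,\qquad\hat\lambda^\top\hat w=\hat\nu^\top\hat s=0.$$
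*Then $E:=\ell(x,\hat\lambda)-\ell(\hat x,\hat\lambda)$ is nonnegative and*
$$\nu^\top\hat s+\hat\nu^\top s+\hat\lambda^\top w+E\le3m\mu+\tfrac\mu2\|x-\hat x\|. \tag{2.2}$$
*If $\ell(\cdot,\hat\lambda)$ is strongly convex with modulus one, then*
$$\nu^\top\hat s+\hat\nu^\top s+\hat\lambda^\top w+\tfrac12E\le4m\mu. \tag{2.3}$$

**Proof.** The point $\hat x$ minimizes $\ell(\cdot,\hat\lambda)$, so $E\ge0$. By convexity and (2.1),
$$\tfrac\mu2\|x-\hat x\|\ge\ell(x,\lambda)-\ell(\hat x,\lambda)=E+(\hat\nu-\nu)^\top(s-\hat s)-(\lambda-\hat\lambda)^\top(w-\hat w).$$
Expanding, and using $\lambda^\top\hat w\ge0$ and $\nu^\top s+\lambda^\top w\le3m\mu$, gives (2.2). In the strongly convex case,
$$\tfrac\mu2\|x-\hat x\|\le\tfrac14\|x-\hat x\|^2+\tfrac14\mu^2\le\tfrac12E+\tfrac14\mu,$$
and (2.3) follows. □

Call $(\hat x,\hat\lambda)$ a *$\sigma$-solution* if $\nabla_x\ell(\hat x,\hat\lambda)=0$, $0\le\hat\lambda\le\sigma$, and
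$$c_i(\hat x)>0\Rightarrow\hat\lambda_i=\sigma_i,\qquad c_i(\hat x)<0\Rightarrow\hat\lambda_i=0.$$
These are the optimality conditions of (1.2). The next lemma predicts the outcome of Step 2 from any one $\sigma$-solution.

**Lemma 2.4** *Let $(\hat x,\hat\lambda)$ be a $\sigma$-solution such that $\ell(\cdot,\hat\lambda)$ is strongly convex with modulus one.*

- (a) *If $c_i(\hat x)>4m\mu$, then $i$ fails.*
- (b) *If $\sigma_i-\hat\lambda_i\ge8m$, then $i$ does not fail.*
- (c) *One has $E\le8m\mu$ and $\lambda\ge\hat\lambda/(8m)$.*
- (d) *If $i$ fails, then $c_i(x)>\mu/3$.*

**Proof.** Take $\hat s=c(\hat x)^+$, so that every term in (2.3) is nonnegative. Then $\nu_i\hat s_i\le4m\mu$ gives (a). In case (b) we get $s_i\le\mu/2$, hence $\nu_i\ge1$ by (2.1). For (c), combine $\hat\lambda_iw_i\le4m\mu$ with $\lambda_iw_i\ge\mu/2$. If $i$ fails, then $s_i>\mu/2$ and $\lambda_i>9$. Thus $w_i<\mu/6$, which gives (d). □

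## 3 Bounding the penalty vector

In this section, (1.1) is assumed to have a primal-dual solution $(\bar x,\bar\lambda)$. Put $C=4m$ if $f$ is strongly convex with modulus one, and otherwise $C=3m+\frac12\sup_j\|x^j-\bar x\|<\infty$. Define
$$B=3\|\bar\lambda\|_1+2C,\qquad D=\sum_{i:\ \bar\lambda_i>\rho}\big\lceil\log_\gamma(\bar\lambda_i/\rho)\big\rceil.$$
An index $i$ is *deficient* at a given iteration if $\sigma_i<\bar\lambda_i$.

**Lemma 3.1** *At an iteration where no deficient index fails, every failing index satisfies $\sigma_i\le B$.*

**Proof.** Lemma 2.3 applied to $(\bar x,0,\bar\lambda)$ gives $\sum_l(\sigma_l-\bar\lambda_l)s_l\le C\mu$. A failing index $i$ has $\sigma_i\ge\bar\lambda_i$ and $s_i>\mu/2$. The negative terms of the sum come from deficient indices $l$. These do not fail, so $s_l\le3\mu/2$. Hence $\frac12(\sigma_i-\bar\lambda_i)\le C+\frac32\sum_{l\ne i}\bar\lambda_l$. □

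**Theorem 3.2** *If (1.1) has a primal-dual solution, then every run satisfies*
$$\|\sigma^j\|_\infty\le\gamma^D\max(\rho,\gamma B)\quad\text{for all }j. \tag{3.1}$$
*If moreover $f$ is strongly convex with modulus one and $L\ge\max(\rho,\|\bar\lambda\|_1)$, then*
$$\|\sigma^j\|_\infty\le\gamma\,(3L+8m)\,(\gamma L/\rho)^n. \tag{3.2}$$

**Proof.** There are at most $D$ iterations at which some deficient index fails. By Lemma 3.1, an increase of $\sigma_i$ at any other iteration leaves $\sigma_i\le\gamma B$. Counting from the last such increase before iteration $j$, or from the start if there is none, proves (3.1).

The multipliers at $\bar x$ form a polyhedron defined by $n$ equations in nonnegative variables, one for each active constraint. A vertex minimizing $e^\top\lambda$ has at most $n$ nonzero components and $\ell_1$ norm at most $L$. For this multiplier $\gamma^D\le(\gamma L/\rho)^n$, which gives (3.2). □

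The factor $\gamma^D$ disappears under two other rules.

**Proposition 3.3** *Suppose that (1.1) has a primal-dual solution and that $f$ is strongly convex with modulus one. Modify Step 2 so that, when some index fails, it multiplies by $\gamma$ either*

- (i) *all components of $\sigma$, as in the scalar rule [1, (4.5)–(4.6)], or*
- (ii) *only those failing components whose value is smallest among the failing ones.*

*With either rule, $\|\sigma^j\|_\infty\le\max\big(\rho,\gamma(3\|\bar\lambda\|_1+8m)\big)$ for all $j$, and eventually no index fails.*

**Proof.** The smallest failing component is at most $B$. This is clear if a deficient index fails, and is Lemma 3.1 otherwise. Both rules increase only components equal to this value, so the bound holds. Every iteration with a failure increases some component, so there are finitely many such iterations. □

## 4 A matching lower bound

Let $n\ge1$ and $m=n+1$, and number the constraints $0,\dots,n$. Let $d_0$ and $d_1$ be the least nonnegative integers such that
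$$\rho\gamma^{d_0}\ge200m^2,\qquad\gamma^{d_1}\ge10^6m^3.$$
Note that $d_1\ge d_0$. For an integer $d>d_0$, define
$$\Lambda=\rho\gamma^d,\qquad\bar\lambda_0=0,\qquad\bar\lambda_i=\Lambda\gamma^{-i/m}\quad(1\le i\le n).$$

**Theorem 4.1** *Fix $\rho$ and $\{\mu^j\}$ as in Assumption 2.2. In each case below there is a strictly feasible problem satisfying Assumption 2.1, with $f$ strongly convex with modulus one. Its solution has linearly independent active gradients and the strictly complementary multiplier $\bar\lambda$.*

- (i) *If $d>d_0$, the data can be chosen quadratic and such that every run has*
$$\lim_j\sigma_0^j\ge\rho\,\gamma^{n(d-d_0)}.$$
- (ii) *If $d>d_1$ and $\mu^{j+1}\le0.8\,\mu^j$ for all $j$, the data can be chosen such that every run has*
$$\lim_j\sigma_0^j\ge\rho\,\gamma^{n(d-d_0)+d-d_1}.$$

The construction makes constraints $1,\dots,n$ fail one at a time, while constraint $0$ fails at every iteration. In case (ii) there is also an initial phase, during which the barrier hides the violation of constraints $1,\dots,n$.

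**Proof.** Put $j_1=0$ in case (i) and $j_1=d-d_1$ in case (ii), and let $J=j_1+n(d-d_0)$. We must make index $0$ fail at iterations $1,\dots,J$.

*The problem.* Let $\eta=9m/\Lambda\le1/40$, $Q=ee^\top+\eta I$ and $|u|=(u^\top Qu)^{1/2}$. We shall choose $h:[0,\infty)\to\mathbb R$ with $h(0)=h'(0)=0$, whose derivative is continuous and piecewise linear with finitely many pieces, all of positive slope.

If $\kappa$ and $\kappa'$ are the least and greatest slopes, then $h(a)-\kappa a^2/2$ and $\kappa'a^2/2-h(a)$ are convex and nondecreasing. Hence $u\mapsto h(|u|)$ is strongly convex with a Lipschitz gradient. With $\delta=\frac12\min_{j\le J}\mu^j$, set
$$f=h(|u|)-e^\top u,\qquad c_0=h(|u|)-\delta,\qquad c_i=u_i/\bar\lambda_i\quad(1\le i\le n). \tag{4.1}$$
Here $u=bx$, with the scalar $b$ so large that $f$ has modulus one in $x$. The solution is $u=0$, with multiplier $\bar\lambda$ and active constraints $1,\dots,n$. Small negative multiples of $e$ are strictly feasible.

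*A $\sigma$-solution.* For $i\ge1$, let $k_i$ be the number of earlier failures of $i$. Put
$$r_i=\sigma_i/\bar\lambda_i=\gamma^{k_i-d+i/m},\qquad r=\min_ir_i.$$
The numbers $1,r_1,\dots,r_n$ are distinct powers of $\gamma^{1/m}$. By concavity, $1-\gamma^{-1/m}\ge1/(11m)$.

Suppose that $r<1$. Define $\theta\in(r,1)$ and $\xi\ge0$ by
$$\xi_i=(\theta-r_i)^+/\eta,\qquad\theta+e^\top\xi=1.$$
Then $(Q\xi)_i=1-\min(\theta,r_i)$, so $|\xi|^2\le e^\top\xi\le1$. Also $\theta-r\le\eta(1-\theta)$. Therefore
$$\theta\le r+\eta,\qquad 1\ge|\xi|\ge1-\theta\ge\frac{1-r}{1+\eta}\ge\frac1{12m}. \tag{4.2}$$
Define $\tau$ by $(1+\sigma_0)h'(\tau)=|\xi|$, and put
$$\hat u=\tau\xi/|\xi|,\qquad\hat\lambda_0=\sigma_0,\qquad\hat\lambda_i=\bar\lambda_i\min(\theta,r_i).$$
The corresponding Lagrangian is
$$(1+\sigma_0)h(|u|)-\xi^\top Qu-\sigma_0\delta, \tag{4.3}$$
and it is stationary at $\hat u$. Moreover $\hat u\ge0$, and $\hat u_i>0$ implies $\hat\lambda_i=\sigma_i$. Suppose now that
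$$h(\tau)\ge5m\mu^j,\qquad j\le J. \tag{4.4}$$
Then $c_0>4m\mu^j$ at $\hat u$. We thus have a $\sigma$-solution, and index $0$ fails by Lemma 2.4(a). If $k_i\ge d_0$ and $r_i>r$, then
$$\sigma_i-\hat\lambda_i\ge\bar\lambda_i(r_i-r-\eta)\ge\frac{\sigma_i}{11m}-9m\ge8m,$$
so $i$ does not fail. Consequently $\Phi:=\sum_{i\ge1}(k_i-d_0)^+$ increases by at most one. Observe also that $\Phi<n(d-d_0)$ implies $r<1$.

By induction on $j$, it now suffices to choose $h$ so that two properties hold at every iteration $j\le J$ with $r<1$ and $\sigma_0=\rho\gamma^{j-1}$:

- (P1) if $j>j_1$, then (4.4) holds;
- (P2) if $j\le j_1$ and all $k_i$ are zero, then (4.4) holds and no index $i\ge1$ fails.

Indeed, they give $\Phi\le(j-1-j_1)^+<n(d-d_0)$ at the start of every iteration $j\le J$. Below we use the bound $1+\sigma_0\le\rho\gamma^j$.

*Case (i).* Take $h(a)=\kappa a^2/2$ with $1/\kappa=1440\,m^3\rho^2\max_{j\le J}\gamma^{2j}\mu^j$. By (4.2), $h'(\tau)\ge1/(12m\rho\gamma^j)$. Hence $h(\tau)=h'(\tau)^2/(2\kappa)\ge5m\mu^j$. This is (P1), and (P2) is void.

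*Case (ii).* Let $\beta$ be the value of $|\xi|$ when all $k_i$ vanish. By (4.2), $\frac12\le\beta\le1$. Put
$$\tau_j=\frac{\Lambda\mu^j}{100},\qquad p_j=\frac\beta{1+\rho\gamma^{j-1}}.$$
Then $\tau_{j+1}\le0.8\tau_j$ and $\frac{12}{11}\le p_j/p_{j+1}\le\gamma$. Let $h'$ interpolate linearly the values
$$h'(0)=0,\qquad h'(\tau_j)=p_j,\qquad h'(1.05\,\tau_j)=1.05\,p_j\qquad(1\le j\le j_1),$$
and continue it with any positive slope. All slopes are positive. For $j\le j_1$,
$$\tau_jp_j\ge\gamma^{d-j}\mu^j/200\ge5000\,m^3\mu^j. \tag{4.5}$$

To prove (P1), let $j>j_1$. By (4.2), $h'(\tau)\ge p_j/(12m)\ge p_{j_1}\gamma^{j_1-j}/(12m)$. Since $h'$ is linear on $[0,\tau_{j_1}]$ and $0.8\le\gamma^{-2}$,
$$h(\tau)\ge\frac{\tau_{j_1}p_{j_1}}2\cdot\frac{\gamma^{2(j_1-j)}}{144m^2}\ge5m\mu^j.$$

To prove (P2), note that now $\tau=\tau_j$. For $j<j_1$ we have $h(\tau_j)\ge(\tau_j-\tau_{j+1})p_{j+1}\ge\tau_jp_j/6$, while $h(\tau_{j_1})=\tau_{j_1}p_{j_1}/2$. So (4.5) gives (4.4).

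It remains to show that no index $i\ge1$ fails. Let $u=bx^j$ and $\phi(a)=(1+\sigma_0)h(a)-\beta a$. By (4.3) and Lemma 2.4(c),
$$\big[\phi(|u|)-\phi(\tau_j)\big]+\big[\beta|u|-\xi^\top Qu\big]=E\le8m\mu.$$
The first bracket is nonnegative because $\tau_j$ minimizes $\phi$, and the second by the Cauchy–Schwarz inequality. Since $\phi'\ge0.05\beta\ge1/40$ beyond $1.05\tau_j$, and $\Lambda\ge10^7m^3$, the first bracket gives
$$|u|\le1.05\tau_j+320m\mu\le0.011\Lambda\mu,\qquad\text{hence}\qquad|u|/\beta\le\Lambda\mu/36.$$
For $v=u-(|u|/\beta)\xi$, the second bracket gives
$$\eta v_i^2\le|v|^2=\frac{2|u|}\beta\big(\beta|u|-\xi^\top Qu\big)\le\frac49m\Lambda\mu^2,$$
so that $v_i\le\frac29\Lambda\mu$. As $\xi_i\le1$, we obtain $u_i\le(\frac1{36}+\frac29)\Lambda\mu=\Lambda\mu/4$. Thus $c_i(x^j)\le\gamma\mu/4<\mu/3$, and $i$ does not fail by Lemma 2.4(d). □

**Corollary 4.2** *Fix $n$, $\rho$ and $\{\mu^j\}$, with $\mu^{j+1}\le0.8\mu^j$. Consider the strictly feasible problems with $n$ variables and $n+1$ constraints, whose objective is strongly convex with modulus one and which have a multiplier of $\ell_1$ norm at most $L$. The supremum of $\lim_j\|\sigma^j\|_\infty$ over these problems and their runs is $\Theta(L^{n+1})$ as $L\to\infty$.*

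**Proof.** Combine (3.2) with Theorem 4.1(ii), taking the largest $d$ such that $n\rho\gamma^d\le L$. □

The dependence on the dimension is nearly sharp as well. If $\rho\ge200m^2$, then $d_0=0$ and $D=nd$, so case (ii) attains (3.1) within a factor $O(n^4)$, uniformly in $d$. For such $\rho$, case (i) with $d=8$ has all optimal multipliers below $2.15\rho$ and a final penalty above $2^n\rho$. On the same problem, the rules of Proposition 3.3 stop at $O(n\rho)$.

This growth does not compensate for a badly scaled constraint, since $c_0$ and $f$ differ by an affine function. At iteration $J$ we have $\lambda_0>\sigma_0-1$. The curvature of the Lagrangian, which the BFGS matrices of [1] approximate, is therefore inflated by a factor of at least $\sigma_0$.

## 5 The limit multiplier

Suppose that (1.1) is strictly feasible and strictly complementary, and that the inner tolerances are $o(\mu^j)$. By [1, Theorem 4.10], $\lambda^j$ converges to the maximizer over the dual optimal set of
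$$\sum_{i\in I}\log\lambda_i+\sum_{i=1}^m\log(\sigma_i-\lambda_i).$$
Here $\sigma$ is the final penalty vector, and $I$ indexes the components that are positive at some dual solution. One would like a description of this point that does not involve the history of the run. The next theorem excludes any description that can be tested in polynomial time, unless P = PSPACE.

**Theorem 5.1** *Let $\rho=10^5m$. The input is an index $o$ and a strictly feasible, strictly complementary problem satisfying Assumption 2.1, whose functions are polynomials of degree at most two with rational coefficients written in binary. It is PSPACE-hard to distinguish between the following cases:*

- (i) *every run has $\lambda_o^j<\sigma_o^j=\rho$ for all $j$;*
- (ii) *every run has $\sigma_o^j>\lambda_o^j\ge2\rho$ for all large $j$.*

Appendix A contains the reduction. The problems it produces have a closed-form solution, so the difficulty comes from the update rule.

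## 6 Concluding remarks

The boundedness theorem of [1] has the quantitative form (3.2), and the exponent $n+1$ cannot be lowered. The loss comes from increasing all failing components together. Rule (ii) of Proposition 3.3 keeps separate parameters and restores a linear bound.

The examples have limitations. Those of Section 4 have small feasible sets and depend on the prescribed barrier sequence. For sequences that decrease more slowly than in Corollary 4.2, we only locate the exponent between $n$ and $n+1$. The reduction behind Theorem 5.1 uses exact equalities between coefficients and solutions of doubly exponential size. We do not claim that it survives perturbation of the data, or that it extends to linear constraints.

## A Hardness of the limit multiplier

We first encode a computation in a reweighting game, then make Algorithm A play that game. Notation introduced here is local.

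### A.1 A reweighting game

A *counter machine* has finitely many states and finitely many counters, with nonnegative integer values $N_h$ that are initially $0$ or $1$. A state is of one of two types.

- It has a single transition, which increments one counter or changes none.
- It tests a counter $h$. It then has a *zero* transition, taken if $N_h=0$, and a *decrement* transition, taken otherwise.

Some transitions are *marked*. We assume that some marked transition changes no counter.

Given a matrix $A\ge0$, the game starts with row weights $\pi=e$. A *move* selects a column $k$ minimizing $(A^\top\pi)_k$ and multiplies $\pi_i$ by $\gamma$ whenever $A_{ik}>0$.

**Lemma A.1** *From a counter machine one can compute in polynomial time a rational matrix $A\ge0$ with no zero row, and a row $o$, such that the following holds after any number $r$ of moves. The minimizing column $k$ satisfies*
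$$1\le(A^\top\pi)_k,\qquad1.001\,(A^\top\pi)_k\le(A^\top\pi)_l\le2\gamma^r\quad(l\ne k), \tag{A.1}$$
*and $\log_\gamma\pi_o$ is the number of marked transitions among the first $\lfloor r/2\rfloor$ steps of the machine.*

**Proof.** We build a matrix $\tilde A$ with one row for each state, transition and counter, and an extra row $o$. A transition $\tau$ from $q$ to $q'$ has two columns.

- The column *select $\tau$* is positive in row $q$, in all transition rows except $\tau$, and in the rows of the counters that $\tau$ does not increment.
- The column *execute $\tau$* is positive in row $\tau$, in all state rows except $q'$, in the row of the counter that $\tau$ decrements (if any), and in row $o$ if $\tau$ is marked.

The *principal* entries are as follows. In *select $\tau$*, row $q$ has entry $1.038$ for a zero transition and $1$ otherwise. If $\tau$ decrements $h$, row $h$ of that column has entry $0.04$. In *execute $\tau$*, row $\tau$ has entry $1.05$. Every other positive entry equals $10^{-4}$ divided by the number of rows.

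Call a weight vector *standard* for a configuration if it equals $1$ at the current state, $\gamma$ at the other states, $1$ at each transition and $\gamma^{-N_h}$ at counter $h$, and is at most $1$ at $o$. Let $\pi^0$ be standard for the initial configuration, with $\pi_o^0=1$. Put $A=\operatorname{diag}(\pi^0)\tilde A$. The game for $A$ is then the game for $\tilde A$ started from $\pi^0$.

We claim that after $2a$ moves the weights of the latter game are $\gamma^a$ times a standard vector for the configuration after $a$ steps. Assume this for some $a$ and divide by $\gamma^a$. Before each of the next two moves, all weights are at most $\gamma$. The nonprincipal entries therefore add at most $1.1\cdot10^{-4}$ to the cost of a column.

Before the first move, the principal costs are $1.05$ for the execute columns and at least $1.1$ for the select columns of other states. If the current state has a single transition, its select column has principal cost $1$. If it tests $h$, the principal costs are $1.038$ for the zero transition and $1+0.04\gamma^{-N_h}$ for the decrement. The latter is $1.04$ if $N_h=0$ and below $1.0364$ otherwise. So the correct transition $\tau$ is selected.

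Now all state and transition rows have weight $\gamma$, except row $\tau$, which has weight $1$. The column *execute $\tau$* has principal cost $1.05$, and all others cost at least $1.1$. After this move, the weights are $\gamma$ times a standard vector for the next configuration. This proves the claim.

In both moves, all costs lie in $[1,2]$, and the displayed values give the ratio $1.001$. Row $o$ is increased exactly when a marked transition is executed. □

### A.2 The convex problem

Let $A$ have $N$ columns and least positive entry $\alpha\le1$. For an integer $p\ge1$, put $T=2^{p+1}-1$, $H=2000N$ and $G=19.5H$. The variables are $y\in\mathbb R^N$, $t\in\mathbb R$ and $u_1,\dots,u_p$. We abbreviate $v=e^\top y$ and $u_0=\gamma-t/10$. The problem is to minimize $\frac12\|y\|^2+G\rho\,2^{-p-1}u_p^2$ subject to
$$\begin{array}{lll}
\text{memory:}&Ay\le0,\\
\text{guards:}&4(t-v-y_l)\le0,&1\le l\le N,\\
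\text{clocks:}&H(t+v)\le0,\quad1.03H(t-v)\le0,\\
\text{chain:}&G2^{-i}(u_{i-1}^2-u_i)\le0,&1\le i\le p.
\end{array}$$
Let $m$ be the number of constraints and $\rho=10^5m$. We multiply the objective and all constraints by $K=15mT/\alpha$, which leaves the $\sigma$-solutions unchanged.

Assumption 2.1 holds. A strictly feasible point is obtained by taking $y=-e$, then $t$ very negative, then $u_i>u_{i-1}^2$ successively.

Denote the multipliers of the four groups by $\lambda_M$, $\lambda_l$, $\lambda_\pm$ and $b_i$, and put $b_{p+1}=\rho$. With $R=1.03H\lambda_-+4\sum_l\lambda_l$, stationarity of the Lagrangian reads
$$y_l+(A^\top\lambda_M)_l-4\lambda_l+H\lambda_+=R\qquad(1\le l\le N), \tag{A.2}$$
$$P:=H\lambda_++R=1.95H\,u_0b_1, \tag{A.3}$$
$$b_i=u_ib_{i+1}\qquad(1\le i\le p). \tag{A.4}$$

We first solve the chain. Let $a_1,\dots,a_p\ge\rho$ be its penalties, and put $a_{p+1}=\rho$. On $[1,\infty)$ define
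$$F_p(u)=\rho u,\qquad F_{i-1}(u)=u\min\big(a_i,F_i(u^2)\big).$$
These functions are continuous and strictly increasing, with $F_i(1)=\rho$, and
$$F_0(u)=\min_{1\le i\le p+1}a_i\,u^{2^i-1}. \tag{A.5}$$
Given $u_0\ge1$, define successively
$$b_i=\min\big(a_i,F_i(u_{i-1}^2)\big)\ge\rho,\qquad u_i=F_i^{-1}(b_i)\in[1,u_{i-1}^2].$$
Then (A.4) holds and $u_0b_1=F_0(u_0)$. Each chain constraint is nonnegative, and is positive only if $b_i=a_i$. If all of them vanish, then $F_0(u_0)=\rho u_0^T$.

All $\sigma$-solutions below use these values. Their Lagrangians have diagonal Hessians with entries at least $K2^{-p}\ge1$, so Lemma 2.4 applies.

**Lemma A.2** *Every run consists of exactly $T$ rounds of two consecutive iterations, together with idle iterations at which only chain indices can fail. After $r$ rounds, the guard and clock penalties equal $\omega=\rho\gamma^r$. The memory penalties are then $\sigma_M=\rho\pi$, where $\pi$ is the weight vector after $r$ moves.*

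**Proof.** Suppose that the penalties are as described after $r$ rounds. Put $g=A^\top\sigma_M$, and let $k$ be the minimizing column. By (A.1), $g_k\ge\rho$ and $1.001g_k\le g_l\le2\omega$ for $l\ne k$. By (A.5), $F_0(\gamma)/\rho$ is an integer power of $\gamma$. Hence either $F_0(\gamma)\le\omega$ or $F_0(\gamma)\ge\gamma\omega$.

*Idle iterations.* Suppose that $F_0(\gamma)\le\omega$. Take $y=0$, $t=0$, zero memory and guard multipliers, and $\lambda_+=1.03\lambda_-=0.975F_0(\gamma)$. This is a $\sigma$-solution. By Lemma 2.4(b), no index outside the chain fails.

*Choice of $t$ in a round.* Suppose that $F_0(\gamma)\ge\gamma\omega$. This persists at the next iteration, since penalties do not decrease. For each of the two iterations we give a solution of (A.2) depending continuously on $t\in[0,1]$, with $2H\omega\le P\le2.07H\omega$.

The right side of (A.3) is at least $2.145H\omega$ at $t=0$, and equals $1.95H\rho$ at $t=1$. So (A.3) holds for some $t\in(0,1)$. By (A.5) and Bernoulli's inequality,
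$$1-Tt/11\le F_0(\gamma-t/10)/F_0(\gamma)\le2.07/2.145,$$
whence $t\ge1/(3T)$. In both solutions below, a violated constraint outside the chain has value at least $K\alpha t\ge5m$. Its index therefore fails, by Lemma 2.4(a).

*First iteration.* Take $y_k=t$ and $y_l=0$ for $l\ne k$. Outside the chain, the violated constraints are the first clock and the memory rows in the support of column $k$. Guard $k$ is negative, and the remaining constraints vanish.

Let $\lambda_M$ equal $\sigma_M$ on that support and $(1-10^{-4})\sigma_M$ elsewhere. Then $(A^\top\lambda_M)_k=g_k$, and $g_k+1\le(A^\top\lambda_M)_l\le2\omega$ for $l\ne k$. Equation (A.2) holds with
$$\lambda_+=\omega,\qquad\lambda_k=0,\qquad4\lambda_l=(A^\top\lambda_M)_l-g_k-t\ \ (l\ne k),\qquad R=H\omega+g_k+t.$$
These values give $0\le\lambda_l\le\omega/2$, $0\le\lambda_-\le0.98\omega$ and $P=2H\omega+g_k+t\le2.01H\omega$. For each unviolated constraint outside the chain, the penalty exceeds the multiplier by at least $10^{-4}\rho\ge8m$, so its index does not fail. The memory thus makes one move, and the first clock penalty becomes $\gamma\omega$.

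*Second iteration.* Take $y=-te/N$. All guards and the second clock are violated, the first clock vanishes, and $Ay<0$. Equation (A.2) holds with
$$\lambda_M=0,\qquad\lambda_l=\lambda_-=\omega,\qquad H\lambda_+=1.03H\omega+4(N+1)\omega+t/N.$$
Here $\lambda_+\le1.04\omega$ and $2.06H\omega\le P\le2.07H\omega$. So, outside the chain, exactly the guards and the second clock fail. This completes the round.

*Number of rounds.* A new round starts only if $\rho\gamma^r<F_0(\gamma)\le\rho\gamma^T$, so there are at most $T$ rounds. By strict feasibility, $\sigma$ is eventually constant. From then on all iterations are idle and share the same $\sigma$-solution. No chain constraint is positive there, since its index would fail once $\mu$ is small. Hence $\rho\gamma^T=F_0(\gamma)\le\omega$, and $T$ rounds have taken place. □

**Proof of Theorem 5.1.** For the final penalty vector we have $\omega=F_0(\gamma)=\rho\gamma^T$. Take $y=0$, $t=0$, $u_i=\gamma^{2^i}$ and
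$$\lambda_M=\sigma_M,\qquad\lambda_l=g_l/4,\qquad H\lambda_+=R=0.975H\omega.$$
This is a $\sigma$-solution at which all constraints vanish and all multipliers are positive. It is therefore a strictly complementary primal-dual solution of the problem. Lemma 2.4(c) gives, for all large $j$,
$$\sigma_o/(8m)\le\lambda_o^j<\sigma_o. \tag{A.6}$$

Consider a language in PSPACE. It is decided by a deterministic Turing machine that uses polynomially many binary cells and at most $S$ steps, with $\log S$ polynomial in the input length. Represent each cell by a counter and include the head position in the state. One step becomes two transitions: a test, which empties the scanned counter, and a transition that writes the new bit. Accepting states loop on a marked transition, and rejecting states on an unmarked one. No other transition is marked.

Choose $p$, polynomially bounded, so that $\gamma^{2^p-1-2S}\ge16m$. The convex problem is then computable in polynomial time. By Lemmas A.1 and A.2, every run simulates $\lfloor T/2\rfloor=2^p-1$ transitions. If the input is rejected, $\sigma_o$ never changes, which is case (i). If it is accepted, the final $\sigma_o$ is at least $16m\rho$, and (A.6) gives case (ii). □
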